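# The Balanced Sign Estimator: Optimal Rates for Alignment under Symmetric Choice Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

When users' utility vectors are symmetric about their mean, the Sign estimator of Aouad, El Gadarri and Farias recovers the direction of that mean from $n$ pairwise comparisons at a cube-root rate. We determine the optimal rate and show that it is governed by the tails of the user population. Let $\ell=d+\log(1/\delta)$, where $d$ is the dimension and $1-\delta$ the confidence level. With $q\ge1$ bounded moments, the minimax angular error has order $(\ell/n)^{(q+1)/(2q+3)}$. With tails of order $e^{-z^\gamma}$, its order is $\sqrt{(\ell/n)\log^{1+1/\gamma}(en/\ell)}$, and bounded populations correspond to $\gamma=\infty$. One estimator attains all these rates without knowing the tails, at the price of adding $\log\log n$ to $\ell$. It requires no smoothness of the distribution of the compared alternatives. Under the assumptions of the cube-root theorem, the exponent improves from $1/3$ to $2/5$, which is best possible.

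## 1 Introduction

A reward model is learned from comparisons between pairs of alternatives, each judged by a random user. Users differ in their utility vectors $\beta\in\mathbb R^d$, and the utilitarian target is the direction $\bar\mu$ of the average vector $\bar\beta$. A single Bradley–Terry model fitted to the pooled data generally converges to a different direction.

Aouad et al. (2025) showed that symmetry of $\beta$ about $\bar\beta$ offers a remedy. Under symmetry the majority choice on every pair agrees with the average utility, so one can minimize the 0-1 loss. Their finite-sample theorem bounds the angular error of this *Sign estimator* by a multiple of

$$\left(\frac{d+\log(\log n/\delta)}{n}\right)^{1/3}.\tag{1}$$

**The Problem:** Is the cube root the price of heterogeneity, or only the price of the 0-1 loss? Each user's choice probability is analytic in the features, which suggests that much more accuracy is available. There are two obstacles. A few users with very strong preferences can destroy the smoothness of the average choice probability. Also, the feature density is only assumed bounded above and below, so the usual smoothing arguments do not apply.

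### 1.1 This paper

**The Balanced Sign Estimator:** We reweight the comparisons so that their features resemble a rotation-invariant sample. We then look for a direction at which smoothed derivatives of the 0-1 loss nearly vanish along every great circle.

**Faster Rates:** The exponent in (1) becomes $2/5$ as soon as the mean utility vector exists, and $(q+1)/(2q+3)$ with $q$ moments. For fixed $d$ and known tails, the error is $O(n^{-1/2}\log^{3/4}n)$ for sub-Gaussian populations and $O(n^{-1/2}\log^{1/2}n)$ for bounded ones.

**Matching Lower Bounds:** These rates are optimal jointly in $n$, $d$ and $\delta$, including the powers of the logarithm. The lower bounds hold even if the feature distribution is known. In particular, no estimator has a root-$n$ rate uniformly over bounded symmetric populations.

### 1.2 Related literature

The Sign estimator is the maximum score estimator of Manski (1975). Kim and Pollard (1990) found its cube-root limit law, and Mukherjee et al. (2019) studied it in growing dimension.

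The idea of smoothing the score is due to Horowitz (1992). He obtained the rate $n^{-s/(2s+1)}$ when the covariate density and the error distribution are smooth to order $s$, and proved it optimal in that model (Horowitz, 1993). Later developments include local polynomial estimators (Chen and Zhang, 2015) and sparse estimation under a smooth conditional covariate density (Feng et al., 2019). Chen et al. (2025) reach the same rate with a two-stage method when $s>d$.

Our polynomial exponent is Horowitz's with $s=q+1$. We obtain it for rough feature densities and any real $q\ge1$, with optimal dependence on $d$. The earlier lower bounds use choice probabilities that need not be mixtures of logits, so they do not imply ours. The light-tailed rates are faster than every rate $n^{-s/(2s+1)}$. Liu et al. (2026) obtain root-$n$ rates from convex surrogates under further conditions, such as a single-index structure, which heterogeneous populations generally violate.

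For mixed logits, Fox et al. (2012) prove identification, and Escanciano (2016) shows that quantiles of the mixing law are irregular parameters. Li et al. (2026) use analyticity of the logistic function to estimate the whole choice probability. Their squared errors are $(\log n)^{d+1}/n$ for bounded populations and, up to logarithms, $n^{-2q/(2q+d)}$ with $q$ moments. None of our exponents depends on $d$.

Several of our tools are borrowed. Weights that balance a function class are common in causal inference (Hirshberg and Wager, 2021). Our bandwidth rule follows Lepski (1990) and Goldenshluger and Nemirovski (1997). Combining duality with analytic continuation is an established way to study mixture functionals; see Polyanskiy and Wu (2019).

## 2 Problem set-up

**Utility Model:** A user with vector $\beta\in\mathbb R^d$, $d\ge2$, has utility $\langle\phi(\cdot),\beta\rangle$. Shown two alternatives with feature difference $X$, the user picks the first with probability $\sigma(X^\top\beta)$, where $\sigma$ is the logistic function.

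**Data:** We observe $n$ independent pairs $(X_i,Z_i)$, where $Z_i=1$ if the first alternative is chosen and $Z_i=-1$ otherwise. Each comparison is made by a fresh user, independent of $X_i$. With $T(y)=\tanh(y/2)$,

$$m(x):=\mathbb E[Z\mid X=x]=\mathbb E\,T(x^\top\beta).$$

**Assumption 1.** We have $\beta=\bar\beta+\epsilon$, where $\bar\beta\neq0$ and $\epsilon$ has the same law as $-\epsilon$.

**Learning Task:** Put $b=\lVert\bar\beta\rVert$ and $\bar\mu=\bar\beta/b$. We measure an estimate $\hat\mu$ by its angle $\alpha(\hat\mu,\bar\mu)$ to the target.

Call a probability measure $\nu$ on $\mathbb R^d$ a *reference law* if it is invariant under orthogonal maps and its two-dimensional marginal has density at most $e^{-\lVert y\rVert^2/4}$. The standard Gaussian is one. So is the uniform law on $B(0,\sqrt d)$, whose marginal density is $(2\pi)^{-1}(1-\lVert y\rVert^2/d)^{(d-2)/2}$ on the disc of radius $\sqrt d$.

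**Assumption 2.** The law of $X$ satisfies $P_X\ge\rho\nu$ for a known reference law $\nu$ and a known $\rho\in(0,1]$.

Aouad et al. assume that $X$ has density at least $\rho_X$ on a ball $B(0,r)$. Multiplying $X$ by $\sqrt d/r$ and $\beta$ by $r/\sqrt d$ leaves $\bar\mu$ unchanged and gives Assumption 2 with $\rho=\rho_X\mathrm{Vol}(B(0,r))$. We do not need their upper bound on the density, their bounded support, or their central-mass condition on $\epsilon$.

If $R$ is the length of the projection of $X\sim\nu$ on a plane, then $R$ has a bounded density. Moreover, for $a>0$ and any unit vector $w$,

$$\mathbb P(R\le a)\le\pi a^2,\qquad \mathbb P(|w^\top X|>a)\le\mathbb P(R>a)\le4\pi e^{-a^2/4}.\tag{2}$$

We set $\operatorname{sign}(0)=1$. The letters $c,C$ denote positive universal constants unless a dependence is stated.

## 3 The Balanced Sign Estimator

Two representations of $m$ drive the construction.

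**Proposition 1.** *Let $U$ be uniform on $[-1,1]$ and $\zeta$ standard logistic, both independent of $\epsilon$. Under Assumption 1,*

$$m(x)=(\bar\beta^\top x)\,\mathbb E\,T'\big((\epsilon+U\bar\beta)^\top x\big),\qquad |m(x)|=\mathbb P\big(|\epsilon^\top x-\zeta|<|\bar\beta^\top x|\big).$$

*Proof.* Put $t=\bar\beta^\top x$ and $y=\epsilon^\top x$. Since $\epsilon$ is symmetric and $T$ is odd, $m(x)=\frac12\mathbb E[T(y+t)-T(y-t)]$. Writing the difference as an integral of $T'$ gives the first identity. Substituting $T=2\sigma-1$ gives the second. ∎

The first identity shows that $m$ is a linear function times a mixture of analytic functions. The second shows that $|m|$ is a mixture of indicators of simple sets. Weights that balance those sets therefore balance $m$, whatever the population.

### 3.1 Construction

The inputs are $\nu$, $\rho$, a level $\delta\in(0,1/2)$ and a finite set $\mathcal K\subset[2,\infty)$ of frequencies. Put

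$$N=\lceil\rho n/2\rceil,\qquad \ell=d+\log\frac{|\mathcal K|}{\delta},\qquad \tau=C_1\frac{\ell}{N}\log\frac{eN}{\ell},\qquad s_k=\sqrt{\frac{k\ell}{N}}.$$

The universal constants $C_1$ here and $C_2$ below are fixed in Appendix A.

**Balancing:** Let $\mathcal A$ consist of all Boolean combinations of at most eight sets, each a halfspace or a cylinder

$$\Gamma_{\theta,v}=\{x:(\theta^\top x)^2+(v^\top x)^2\le25\}.$$

Using only $X_1,\dots,X_n$, choose $\omega\in[0,1]^n$ with $\sum_i\omega_i=N$ such that the measure $\hat\nu$ with mass $\omega_i/N$ at $X_i$ satisfies

$$|\hat\nu(A)-\nu(A)|\le\sqrt{\tau\nu(A)}+\tau\qquad\text{for all }A\in\mathcal A.\tag{3}$$

**Smoothing:** For orthonormal $\theta,v$, the weighted 0-1 loss along their great circle is

$$\hat L_{\theta,v}(\varphi)=-\frac1N\sum_{i=1}^n\omega_iZ_i\operatorname{sign}\big(X_i^\top(\theta\cos\varphi+v\sin\varphi)\big)\mathbf 1\{X_i\in\Gamma_{\theta,v}\}.$$

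Fix an even smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $K(y)=\frac1{2\pi}\int\chi(\xi)e^{i\xi y}d\xi$ and $K_k(y)=kK(ky)$. Then $K$ is a Schwartz function, and convolution with $K_k$ on $\mathbb R$ multiplies $e^{ij\varphi}$ by $\chi(j/k)$. The smoothed derivative is

$$\hat D_k(\theta,v)=(K_k'*\hat L_{\theta,v})(0).$$

**Selection:** Let $\mathcal K'=\{k\in\mathcal K:k\le(N/\ell)^{1/3}\}$. For $k\in\mathcal K'$, let $\mathcal C_k$ be the set of unit vectors $\theta$ such that, for every unit $v\perp\theta$,

$$|\hat D_k(\theta,v)|\le C_2s_k\quad\text{and}\quad\hat L_{\theta,v}(0)<\hat L_{\theta,v}(\pi).$$

Take the smallest $\hat k\in\mathcal K'$ for which $\bigcap_{k\in\mathcal K',\,k\ge\hat k}\mathcal C_k$ is nonempty. The **Balanced Sign estimator** $\hat\mu$ is any point of that intersection. If $N<\ell$ or a step is infeasible, return a fixed unit vector. As usual, we leave measurability of these selections implicit.

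### 3.2 Curvature and Smoothness of the Population Loss

For a unit vector $u\perp\bar\mu$, write $\theta_u(\varphi)=\bar\mu\cos\varphi+u\sin\varphi$ and

$$L_u(\varphi)=-\int_{\Gamma_{\bar\mu,u}}m(x)\operatorname{sign}(x^\top\theta_u(\varphi))\,d\nu(x).$$

Fix $B\ge1$ such that

$$1/B\le b\le B,\qquad\mathbb P(\lVert\epsilon\rVert\le B)\ge1/2.\tag{4}$$

Every population admits such a $B$. Its tails will enter only through the decreasing function

$$\Theta(k)=\mathbb E\exp\left(-\frac{k}{50(B+\lVert\epsilon\rVert)}\right).$$

**Proposition 2.** *Suppose Assumption 1 and (4) hold, and let $c_0=T'(15B)/(8\pi B)$. For every unit $u\perp\bar\mu$, every $\varphi\in[0,\pi]$ and every $k\ge2$:*

*(a) $c_0\sin\varphi\le L_u'(\varphi)\le2B\sin\varphi$;*

*(b) $|(K_k*L_u')(\varphi)-L_u'(\varphi)|\le CB(\varphi+1/k)\,\Theta(k)$.*

*Proof.* Under $\nu$, write $X=R\,\theta_u(\psi)+X_\perp$ with $X_\perp$ orthogonal to $\bar\mu$ and $u$. The angle $\psi$ is uniform and independent of $(R,X_\perp)$. For a fixed angle $\psi$, set

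$$g(\psi)=\mathbb E[\mathbf 1\{R\le5\}\,m(R\theta_u(\psi)+X_\perp)].$$

Since $m$ is odd and $(R,X_\perp)$ has the law of $(R,-X_\perp)$, we have $g(\psi+\pi)=-g(\psi)$. Hence $L_u(\varphi)=-\frac1\pi\int_{\varphi-\pi/2}^{\varphi+\pi/2}g$ and $L_u'(\varphi)=-\frac2\pi g(\varphi+\pi/2)$. By Proposition 1, for all real $\varphi$,

$$L_u'(\varphi)=\frac{2b}{\pi}\sin\varphi\;\mathbb E[R\,\mathbf 1\{R\le5\}\,G(\varphi)],\tag{5}$$

where

$$G(\varphi)=T'\big((\epsilon+U\bar\beta)^\top(R\theta_u(\varphi+\pi/2)+X_\perp)\big).$$

(a) The upper bound follows from $0<T'\le1/2$. By (2) and (4), with probability at least $1/4$ we have $\lVert\epsilon\rVert\le B$, $R\in[1/4,5]$ and $|\epsilon^\top X_\perp|\le5B$. On this event $G\ge T'(15B)$, which gives the lower bound.

(b) Condition on $(R,X_\perp,\epsilon,U)$ with $R\le5$, and put $w=(1+5b+5\lVert\epsilon\rVert)^{-1}$. For complex $z$,

$$|T'(z)|=\frac{1}{2\,[\sinh^2(\operatorname{Re}z/2)+\cos^2(\operatorname{Im}z/2)]}.\tag{6}$$

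When $|\operatorname{Im}\varphi|\le w$, the argument of $T'$ in $G$ has imaginary part at most $5(b+\lVert\epsilon\rVert)\sinh w\le\sinh1$ in absolute value. So $G$ is analytic on this strip and bounded there by one.

We claim that for every $\kappa>0$,

$$\lVert G-K_\kappa*G\rVert_\infty\le Ce^{-w\kappa/2}.\tag{7}$$

This is trivial if $w\kappa\le1$. Otherwise let $\Psi(\xi)=(1-\chi(\xi))e^{-w\kappa\xi}\mathbf 1\{\xi>0\}$. This function is smooth and supported in $[1,\infty)$, and $\lVert\Psi\rVert_1+\lVert\Psi''\rVert_1\le Ce^{-w\kappa/2}$. Its inverse Fourier transform $\check\Psi$ therefore has $L^1$ norm at most $Ce^{-w\kappa/2}$.

If $G=\sum_jG_je^{ij\varphi}$, the positive-frequency part of $G-K_\kappa*G$ is $\sum_j\Psi(j/\kappa)G_je^{jw}e^{ij\varphi}$. This is the convolution of $G(\cdot-iw)$ with $\kappa\check\Psi(\kappa\,\cdot)$, so it obeys the claimed bound. The negative-frequency part is its conjugate, and (7) follows.

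Now write $G=P+H$ with $P=K_{k/4}*G$. The trigonometric polynomial $\sin\varphi\,P(\varphi)$ has degree at most $k/2+1\le k$, so convolution with $K_k$ fixes it. For the remainder,

$$|(K_k*(H\sin))(\varphi)-H(\varphi)\sin\varphi|\le\lVert H\rVert_\infty\Big(\varphi+\int|K_k(y)|(\varphi+|y|)\,dy\Big)\le C(\varphi+1/k)e^{-wk/8}.$$

Since $8/w\le50(B+\lVert\epsilon\rVert)$, taking expectations in (5) proves (b). ∎

The factor $\varphi+1/k$ in (b) comes from symmetry. It is the reason $q$ moments act as $q+1$ derivatives.

## 4 Finite-Sample Convergence

**Theorem (Informal).** *The Balanced Sign estimator attains the minimax angular error under every polynomial or exponential-type tail condition on the users, and adapts to these conditions at a $\log\log n$ cost.*

We begin with a bound that needs no moment assumption. It is proved in Appendix A.

**Theorem 1.** *Suppose Assumptions 1 and 2 and (4) hold, and $N\ge\ell$. There are constants $c_B\in(0,1]$ and $C_B$, depending only on $B$, with the following property. If $k\in\mathcal K$ satisfies*

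$$k\ge B\log\frac{eN}{\ell}\qquad\text{and}\qquad B\,\Theta(k)\le ks_k\le c_B,\tag{8}$$

*then with probability at least $1-\delta$,*

$$\alpha(\hat\mu,\bar\mu)\le C_B\sqrt{k\ell/N}.$$

To turn this into rates, fix $B\ge4$. Each class below consists of the populations that satisfy Assumption 1, have $1/B\le b\le B$, and obey the stated tail condition. We use the convention $1/\infty=0$.

| Class | Tail condition | Rate $r(Q)$, $Q\ge1$ |
|---|---|---|
| $\mathcal F_q$, $q\ge1$ | $\mathbb E\lVert\epsilon\rVert^q\le B^q$ | $Q^{-(q+1)/(2q+3)}$ |
| $\mathcal G_\gamma$, $0<\gamma<\infty$ | $\mathbb P(\lVert\epsilon\rVert>Bz)\le2e^{-z^\gamma}$ for all $z\ge0$ | $Q^{-1/2}(\log eQ)^{(1+1/\gamma)/2}$ |
| $\mathcal G_\infty$ | $\lVert\epsilon\rVert\le B$ almost surely | $Q^{-1/2}(\log eQ)^{1/2}$ |

**Theorem 2.** *Suppose Assumption 2 holds, the population lies in one of these classes, and $n\ge\ell$. With probability at least $1-\delta$,*

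$$\alpha(\hat\mu,\bar\mu)\le C\,r(n/\ell),$$

*where $C$ depends only on $B$, $\rho$, and $q$ or $\gamma$. This holds for both of the following choices:*

*(i) a single frequency depending on the class, so that $\ell=d+\log(1/\delta)$;*

*(ii) $\mathcal K=\{2,4,\dots,2^{\lceil\log_2n\rceil}\}$, which uses no knowledge of the population, so that $\ell=d+\log(\lceil\log_2n\rceil/\delta)$.*

*Proof.* Constants here may depend on the class and on $\rho$. Condition (4) holds with some constant $B'\ge B$, which we use in $\Theta$ and in Theorem 1. Let $Q=N/\ell$.

On $\mathcal F_q$, the inequality $e^{-y}\le Cy^{-q}$ gives $\Theta(k)\le Ck^{-q}$. Set $k_*=C'Q^{1/(2q+3)}$.

On $\mathcal G_\gamma$, set $k_*=C'(\log eQ)^{1+1/\gamma}$. Splitting the expectation at $\lVert\epsilon\rVert=B(\log eQ)^{1/\gamma}$ gives $\Theta(k_*)\le3/Q$ when $C'$ is large.

In both cases, for $C'$ large and $Q$ above a constant $Q_0$, every $k\in[k_*,2k_*]$ satisfies (8), because $ks_k=k^{3/2}Q^{-1/2}$. Choice (i) takes $k=k_*$, and the grid in (ii) contains such a $k$. Theorem 1 bounds the error by $C\sqrt{k_*/Q}\le Cr(n/\ell)$. If $Q<Q_0$, then $r(n/\ell)$ is bounded below and the claim is trivial. ∎

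Aouad et al. define $\bar\beta$ as the mean of $\beta$, so each of their populations lies in $\mathcal F_1$ for some $B$. Under their assumptions, choice (ii) thus replaces (1) by

$$\left(\frac{d+\log(\log n/\delta)}{n}\right)^{2/5},$$

with a constant that now involves $\mathbb E\lVert\epsilon\rVert$. For Gaussian mixed logits, which lie in $\mathcal G_2$ for some $B$, the same estimator has a root-$n$ rate up to logarithms. A bound for all $n$ at once follows by using the first $2^j$ observations at level $\delta/(2j^2)$, which changes $\ell$ by at most a constant factor.

The next theorem, proved in Appendix B, shows that these rates cannot be improved.

**Theorem 3.** *Let $P_X$ be any reference law. Let $\delta\le1/8$, $\ell=d+\log(1/\delta)$ and $n\ge\ell$. For each class above and every estimator $\tilde\mu$, some population in the class satisfies*

$$\mathbb P\big(\alpha(\tilde\mu,\bar\mu)\ge c\,r(n/\ell)\big)>\delta,$$

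*where $c>0$ depends only on $q$ or $\gamma$.*

In the hard populations at least half of the users have $\epsilon=0$. When $P_X$ is uniform on the ball, they therefore satisfy every assumption of the cube-root theorem.

The construction rests on a cancellation. Since $T$ is odd, a user at $\bar\beta-\epsilon$ acts like a user at $\epsilon-\bar\beta$ with negative weight. Along a ladder of symmetric pairs these contributions telescope, so a tilt of $\bar\beta$ is visible only in a thin slab around the decision boundary.

**Computational implementation.** These guarantees are statistical. The constraints (3) are linear in $\omega$ but very numerous, and the selection step is a nonconvex search. As with exact minimization of the 0-1 loss, we claim no algorithm that runs in time polynomial in $d$. Unlike the Sign estimator, ours also takes $\nu$ and $\rho$ as inputs. Both concern only the unlabelled features.

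## Appendix A: Proof of Theorem 1

We first show that balancing weights exist. We then control the loss increments around $\bar\mu$ by localized chaining and peeling, as is standard for maximum score estimators, and combine the result with Proposition 2.

Condition (8) implies $k^3\le N/\ell$. So $k\in\mathcal K'$ and $N\ge8\ell$.

**Lemma 1.** *If $C_1$ is a large enough universal constant, weights satisfying (3) exist with probability at least $1-3\delta/4$.*

*Proof.* Write $P_X=\rho\nu+(1-\rho)\nu'$ and generate the $X_i$ from this mixture. By Chernoff's bound, at least $N$ of them come from $\nu$, except with probability $e^{-\rho n/8}\le e^{-N/8}\le\delta/4$. Give weight one to the first $N$ such points and weight zero to the others. Then $\hat\nu$ is the empirical measure of $N$ independent draws from $\nu$.

We use two published facts.

1. A class defined by a Boolean formula in $s$ polynomial inequalities, of degree at most $D$ in $p$ real parameters, has VC dimension at most $2p\log_2(8eDs)$ (Goldberg and Jerrum, 1995). So $\mathcal A$ has VC dimension $O(d)$. By Sauer's lemma, its growth function satisfies $\log S(2N)\le Cd\log(eN/d)\le C\ell\log(eN/\ell)$.

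2. Each of $\sup_A(\nu(A)-\hat\nu(A))/\sqrt{\nu(A)}$ and $\sup_A(\hat\nu(A)-\nu(A))/\sqrt{\hat\nu(A)}$ exceeds $2\sqrt{(\log S(2N)+\log(4/\delta'))/N}$ with probability at most $\delta'$ (Boucheron et al., 2005, Theorem 5.1).

With $\delta'=\delta/4$ and $C_1$ large, both suprema are at most $\sqrt\tau$. This implies (3). ∎

From now on, condition on features for which balancing weights exist. The chosen weights are then fixed, and the labels are independent with means $m(X_i)$. For a unit $u\perp\bar\mu$ and $\varphi\in[0,\pi]$, define

$$W(u,\varphi)=\{x:\operatorname{sign}(x^\top\theta_u(\varphi))\ne\operatorname{sign}(x^\top\bar\mu)\},\qquad A(u,\varphi)=W(u,\varphi)\cap\Gamma_{\bar\mu,u}.$$

Let $\mathcal A_a$ be the family of sets $A(u,\varphi)$ with $\varphi\le a$. These sets and their symmetric differences belong to $\mathcal A$.

**Lemma 2.** *For $a>0$ and $j\ge1$, there are at most $e^{Cdj}$ members of $\mathcal A_a$ such that every $A\in\mathcal A_a$ satisfies $\nu(A\triangle A')\le a4^{-j}$ for one such member $A'$. Also, $\nu(A)\le a$ for every $A\in\mathcal A_a$.*

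*Proof.* Under $\nu$, two halfspaces through the origin disagree with probability equal to the angle between their normals divided by $\pi$. This gives the last claim.

Suppose $\varphi,\varphi'\le\min(a,\pi)$, $\lVert u-u'\rVert\le\eta\le1$ and $|\varphi-\varphi'|\le a\eta$. Use primes for the sets attached to $(u',\varphi')$. Then

$$A\triangle A'\subset(W\triangle W')\cup\big(W\cap(\Gamma\triangle\Gamma')\big).$$

Since $\lVert\theta_u(\varphi)-\theta_{u'}(\varphi')\rVert\le2a\eta$, the first set has measure at most $a\eta$.

For the second, use the coordinates $(R,\psi,X_\perp)$ from Proposition 2. Write $u'-u=\lambda u+v$ with $v\perp u,\bar\mu$, so that $|\lambda|,\lVert v\rVert\le\eta$. The lengths of the two planar projections differ by at most $|(u'-u)^\top X|$. Hence

$$\Gamma\triangle\Gamma'\subset\{|R-5|\le\eta R+|v^\top X_\perp|\}.$$

The event on the right is independent of $W$, which depends only on $\psi$. Its probability is at most

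$$\mathbb P(R>\eta^{-1/2})+\mathbb P(|v^\top X|>\eta^{1/2})+\mathbb P(|R-5|\le2\sqrt\eta)\le C\sqrt\eta$$

by (2). Thus $\nu(A\triangle A')\le Ca\sqrt\eta$. Take nets in $u$ and $\varphi$ with $\eta=c16^{-j}$. ∎

Write $\hat L_u=\hat L_{\bar\mu,u}$ and

$$\mathrm{Err}_u(\varphi)=\hat L_u(\varphi)-\hat L_u(0)-L_u(\varphi)+L_u(0).$$

**Lemma 3.** *With conditional probability at least $1-\delta/4$, the following holds for all $k\in\mathcal K'$ with $k\ge B\log(eN/\ell)$, all unit $u\perp\bar\mu$ and all $\varphi\in\mathbb R$:*

$$|\mathrm{Err}_u(\varphi)|\le C(1+k|\varphi|)\,s_k/k.$$

*Proof.* By periodicity and the substitution $u\to-u$, it suffices to treat $\varphi\in[0,\pi]$. Put

$$\xi_i=Z_i\operatorname{sign}(X_i^\top\bar\mu)-|m(X_i)|,\qquad V(A)=\frac1N\sum_i\omega_i\xi_i\mathbf 1_A(X_i).$$

By Proposition 1 the $\xi_i$ are centred, and each ranges over an interval of length two. With $A=A(u,\varphi)$,

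$$\mathrm{Err}_u(\varphi)=2V(A)+2\int_A|m|\,d(\hat\nu-\nu).\tag{9}$$

*The feature term.* By Proposition 1, $|m|\mathbf 1_A$ is an average, over $(\epsilon,\zeta)$, of indicators of sets in $\mathcal A$. By Proposition 2(a), $2\int_A|m|\,d\nu=L_u(\varphi)-L_u(0)\le B\varphi^2$. So (3) and Jensen's inequality give

$$\Big|\int_A|m|\,d(\hat\nu-\nu)\Big|\le\Big(\tau\int_A|m|\,d\nu\Big)^{1/2}+\tau\le\varphi\sqrt{B\tau}+\tau.\tag{10}$$

*The label term.* Since $\omega_i^2\le\omega_i$, Hoeffding's inequality gives

$$\mathbb P\Big(|V(A)-V(A')|>\sqrt{2y\,\hat\nu(A\triangle A')/N}\Big)\le2e^{-y}.$$

Also, (3) implies $\hat\nu\le2\nu+2\tau$ on $\mathcal A$.

Fix $a,z>0$ and let $J\ge0$ be the least integer with $a4^{-J}\le\tau$. Approximate $A\in\mathcal A_a$ by $A_0=\emptyset$ and by $A_1,\dots,A_J$ from the nets of Lemma 2. For $1\le j\le J$ there are at most $e^{Cdj}$ pairs $(A_{j-1},A_j)$, and each has $\hat\nu(A_{j-1}\triangle A_j)\le Ca4^{-j}$. The last step satisfies $|V(A)-V(A_J)|\le2\hat\nu(A\triangle A_J)\le8\tau$ deterministically.

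Apply Hoeffding's bound at level $j$ with $y=Cdj+z+j+1$, and sum over levels. With probability at least $1-e^{-z}$,

$$\sup_{A\in\mathcal A_a}|V(A)|\le C\sqrt{a(d+z)/N}+8\tau.$$

Use this for each $k\in\mathcal K'$ and each integer $l\ge0$, with $a=2^l/k$ and $z=\log(|\mathcal K|/\delta)+l+2$. The total failure probability is at most $\delta/4$. Choosing the least $l$ with $\varphi\le2^l/k$ yields

$$|V(A(u,\varphi))|\le C(1+k\varphi)\sqrt{\ell/(kN)}+8\tau.\tag{11}$$

Finally, $\sqrt{\ell/(kN)}=s_k/k$. The lower bound on $k$ gives $\sqrt{B\tau}\le Cs_k$, and $k\le(N/\ell)^{1/3}$ gives $\tau\le C(\ell/N)^{2/3}\le Cs_k/k$. Substitute (10) and (11) in (9). ∎

*Proof of Theorem 1.* Work on the events of Lemmas 1 and 3, which hold together with probability at least $1-\delta$. Let $k$ satisfy (8), and let $k'\in\mathcal K'$ with $k'\ge k$. The conditions $k\ge B\log(eN/\ell)$ and $B\Theta(k)\le ks_k$ remain true for $k'$.

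Any unit vector can be written $\theta=\theta_u(\alpha)$, where $\alpha=\alpha(\theta,\bar\mu)\in[0,\pi]$. With $v=\theta_u(\alpha+\pi/2)$ we have $\hat L_{\theta,v}(\varphi)=\hat L_u(\alpha+\varphi)$. Since $K_{k'}'$ integrates to zero,

$$\hat D_{k'}(\theta,v)=(K_{k'}*L_u')(\alpha)+(K_{k'}'*\mathrm{Err}_u)(\alpha).$$

We have $\int|K_{k'}'(y)|(1+k'|y|)\,dy\le Ck'$. Proposition 2(b) and Lemma 3 therefore give

$$|\hat D_{k'}(\theta,v)-L_u'(\alpha)|\le C_2(1+k'\alpha)s_{k'}\tag{12}$$

for a universal constant. This is the constant $C_2$ used in the estimator.

*The true direction is retained.* At $\alpha=0$ we have $L_u'(0)=0$. So (12) gives $|\hat D_{k'}(\bar\mu,u)|\le C_2s_{k'}$ for all $u$. Lemma 3 at frequency $k$ gives $|\mathrm{Err}_u(\varphi)|\le Cs_k\le Cc_B$ for $|\varphi|\le2\pi$. With Proposition 2(a), it follows that

$$\hat L_u(\pi)-\hat L_u(0)\ge2c_0-Cc_B>0$$

when $c_B$ is small. Thus $\bar\mu\in\mathcal C_{k'}$ for every such $k'$. Consequently $\hat k\le k$ and $\hat\mu\in\mathcal C_k$.

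*Every retained direction is accurate.* Write $\hat\mu=\theta_u(\alpha)$. By (12) and Proposition 2(a),

$$c_0\sin\alpha\le2C_2s_k+C_2c_B\,\alpha.\tag{13}$$

Suppose $\alpha>\pi/2$. Then (13) gives $\pi-\alpha\le Cc_B/c_0$. Since $L_u(\varphi+\pi)=-L_u(\varphi)$, Proposition 2(a) gives $L_u(\pi)\ge c_0$ and

$$L_u(\alpha)\ge c_0-B(\pi-\alpha)^2\ge c_0/2$$

for small $c_B$. Hence $\hat L_u(\alpha)-\hat L_u(\alpha+\pi)\ge c_0-Cc_B>0$. This contradicts the second condition defining $\mathcal C_k$.

So $\alpha\le\pi/2$ and $\sin\alpha\ge2\alpha/\pi$. If $C_2c_B\le c_0/\pi$, then (13) gives $\alpha\le2\pi C_2s_k/c_0$. ∎

## Appendix B: Proof of Theorem 3

Throughout, $\ell=d+\log(1/\delta)$, $Q=n/\ell\ge1$ and $P_X=\nu$. We write $\lVert\cdot\rVert_2$ for the norm of $L^2(\mathbb R)$.

### B.1 A family of tilted populations

Take $h\in(0,1]$ and finitely many triples $(\lambda_j,a_j,p_j)$ such that

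$$\lambda_j\ge2,\qquad p_j>0,\qquad h|a_j|\le p_j,\qquad\bar p:=\sum_jp_j\le1/4.\tag{14}$$

For each unit vector $u\perp e_1$, define a population $F_u$ with $\bar\beta=e_1+hu$. Its noise $\epsilon$ takes each of the two values

$$\pm\big(\lambda_je_1+(ha_j/p_j)\,u\big)$$

with probability $p_j$, and is zero otherwise. This population is symmetric, and $1\le b\le\sqrt2$. Set

$$f(t)=T'(t)+\sum_ja_j\big[T'((\lambda_j+1)t)-T'((\lambda_j-1)t)\big],\qquad\mathcal E=\lVert f\rVert_2+h+\bar p+h\sum_j\frac{a_j^2}{p_j\lambda_j^{3/2}}.$$

**Lemma 4.** *There is a universal $c_*>0$ such that, if $Qh^2\mathcal E^2\le c_*$, every estimator has angular error at least $h/6$ with probability greater than $\delta$ under some $F_u$.*

*Proof.* Write $t=x_1$, $s=u^\top x$ and $\eta_j=ha_j/p_j\in[-1,1]$. Let $m_u$ be the regression function of $F_u$. Let $m_0(x)=\mathbb E\,T((1+\epsilon_1)t)$, which does not depend on $u$.

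Expand first in the tilt $h$. Users with $\epsilon\ne0$ have total mass $2\bar p$, so

$$m_u(x)=\mathbb E\,T\big((1+\epsilon_1)t+(u^\top\epsilon)s\big)+hs\,T'(t)+O(h^2s^2+\bar ph|s|).$$

Since $T$ is odd, pair $j$ contributes

$$p_j\big[T((\lambda_j+1)t+\eta_js)-T((\lambda_j-1)t+\eta_js)\big]$$

to the expectation. Expand this in $\eta_j$. The linear term is $hsa_j[T'((\lambda_j+1)t)-T'((\lambda_j-1)t)]$. Because $|T'''(y)|\le Ce^{-|y|}$ on $\mathbb R$, the remainder is at most $Cp_j\eta_j^2s^2|t|e^{-(\lambda_j-1)|t|+|s|}$. Therefore

$$|m_u-m_0-hsf(t)|\le C\Big(h^2s^2+\bar ph|s|+h^2s^2e^{|s|}\sum_j\frac{a_j^2}{p_j}|t|e^{-(\lambda_j-1)|t|}\Big).$$

The function $|t|e^{-(\lambda_j-1)|t|}$ has $L^2(\mathbb R)$ norm at most $C\lambda_j^{-3/2}$, and $(t,s)$ has density at most $e^{-(t^2+s^2)/4}$. Minkowski's inequality gives

$$\int(m_u-m_0)^2e^{|t|+|s|}\,d\nu\le Ch^2\mathcal E^2.$$

The Kullback–Leibler divergence between signs with means $m$ and $m'$ is at most $(m-m')^2/(1-m'^2)$. At least half of the users have $\epsilon=0$, so both $1-m_0^2$ and $1-m_{-u}^2$ are at least $\frac12e^{-|t|-|s|}$. Let $P_u$ and $P_0$ be the laws of the full sample under $m_u$ and $m_0$. For small $c_*$,

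$$\max\{\mathrm{KL}(P_u,P_0),\ \mathrm{KL}(P_u,P_{-u})\}\le Cnh^2\mathcal E^2\le\ell/40.$$

If $\lVert u-u'\rVert\ge1/2$, the targets of $F_u$ and $F_{u'}$ are at an angle of at least $h/3$. An error below $h/6$ therefore identifies $u$ within any $1/2$-separated set. We finish with two standard testing bounds (Tsybakov, 2009, Chapter 2).

Suppose $d\le10\log(1/\delta)$. Then $\ell\le33\log(1/(4\delta))$, because $\delta\le1/8$. By the Bretagnolle–Huber inequality, any test between $P_u$ and $P_{-u}$ has maximal error probability at least $\frac14e^{-\ell/40}>\delta$.

Suppose instead $d>10\log(1/\delta)$, so that $d>20$ and $\ell\le1.1d$. A maximal $1/2$-separated set of directions $u$ covers the unit sphere of $e_1^\perp$ by caps of measure at most $e^{-(7/8)^2(d-1)/2}$. It therefore has at least $e^{d/3}$ points. By Fano's inequality, the maximal error probability is at least $1-(\ell/40+\log2)/(d/3)>1/2$. ∎

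### B.2 Polynomial tails

For a small constant $c$, take

$$J=\lceil Q^{1/(2q+3)}\rceil,\qquad h=cJ^{-q-1},\qquad\lambda_j=2j,\quad a_j=1,\quad p_j=hJ/j\quad(1\le j\le J).$$

Then $ha_j/p_j=j/J\le1$. Since $q\ge1$, we also have $\bar p\le cJ^{-q}(1+\log J)\le2cJ^{-1/2}$. So (14) holds.

The sum defining $f$ telescopes to $f(t)=T'((2J+1)t)$, whose norm is at most $CJ^{-1/2}$. The last term of $\mathcal E$ is at most $J^{-1}\sum_{j\le J}j^{-1/2}\le2J^{-1/2}$. Thus $\mathcal E\le CJ^{-1/2}$, and

$$Qh^2\mathcal E^2\le Cc^2QJ^{-2q-3}\le c_*.$$

Pair $j$ has $\lVert\epsilon\rVert\le3j$, so

$$\mathbb E\lVert\epsilon\rVert^q\le2\cdot3^qhJ\sum_{j\le J}j^{q-1}\le2c\,3^q\le B^q.$$

Hence $F_u\in\mathcal F_q$. Finally, $h\ge c\,2^{-q-1}r(Q)$, and Lemma 4 proves Theorem 3 for this class.

### B.3 Light tails

A ladder that stops at height $\Lambda$ gives only $\lVert f\rVert_2\asymp\Lambda^{-1/2}$. The next lemma shows that large signed coefficients can imitate a ladder $\kappa$ times as long. This produces the extra logarithm in the rate.

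**Lemma 5.** *For all $\Lambda,\kappa\ge1$, there are finitely many $\lambda_j\in[2,\Lambda+2]$ and $a_j\in\mathbb R$ such that*

$$\sum_j|a_j|\le M:=\Lambda^2e^\kappa\qquad\text{and}\qquad\lVert f\rVert_2\le C(\kappa\Lambda)^{-1/2}.$$

*Proof.* For a real function $g$ with $\lVert g\rVert_2\le1$, put

$$H(\lambda)=\int g(t)T'(\lambda t)\,dt,\qquad\Delta(\lambda)=H(\lambda+3)-H(\lambda+1).$$

The admissible sums in the definition of $f$ form a convex symmetric subset of $L^2(\mathbb R)$. By the dual formula for the distance to a convex set,

$$\inf\lVert f\rVert_2=\sup_g\Big(H(1)-M\sup_{\lambda\in[0,\Lambda]}|\Delta(\lambda)|\Big).$$

We have $|H(1)|\le\lVert T'\rVert_2=\sqrt{2/3}<1$. It therefore suffices to prove $|H(1)|\le C(\kappa\Lambda)^{-1/2}$ when

$$|\Delta|\le1/M\quad\text{on }[0,\Lambda].\tag{15}$$

*Growth.* By (6), $|T'(z)|\le1$ for $|z|\le1$, and $|T'(z)|\le2/(\operatorname{Re}z)^2$ everywhere off the imaginary axis. Split the integral at $|t|=1/|\lambda|$ and apply Cauchy–Schwarz. This shows that $H$ is analytic on $\operatorname{Re}\lambda>0$, with

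$$|H(\lambda)|\le C|\lambda|^{3/2}/(\operatorname{Re}\lambda)^2.$$

Cauchy's estimate on a disc of radius $\operatorname{Re}\lambda/2$ gives $|H'(\lambda)|\le C|\lambda|^{3/2}/(\operatorname{Re}\lambda)^3$. This bound decreases when $\lambda$ moves to the right. Hence

$$|\Delta(\lambda)|\le C|\lambda|^{3/2}/(\operatorname{Re}\lambda)^3.\tag{16}$$

*Propagation of smallness.* Fix a real $y>\Lambda$. For $\operatorname{Re}z>0$, set

$$x=\frac1{2y}+\frac z\Lambda,\qquad\Phi(z)=y^{-7/2}x^{-5}\Delta(1/x).$$

By (16), $|\Delta(1/x)|\le C|x|^{9/2}/(\operatorname{Re}x)^3$. Since $|x|\ge\operatorname{Re}x\ge1/(2y)$, the analytic function $\Phi$ is bounded by a universal constant $C\ge1$. For $z\in[1,2]$ we have $1/x\in(0,\Lambda]$, so (15) gives $|\Phi(z)|\le\Lambda^{3/2}/M\le e^{-\kappa}$.

Let $\varpi$ be the harmonic measure of the slit $[1,2]$ in the domain $\{\operatorname{Re}z>0\}\setminus[1,2]$. The two-constants theorem (Ransford, 1995, Section 4.3) gives

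$$|\Phi(z)|\le C^{1-\varpi(z)}e^{-\kappa\varpi(z)}.$$

The fixed function $\varpi$ is positive and harmonic in the right half of the unit disc, and it vanishes on the imaginary axis. By Hopf's lemma, $\varpi(z)\ge cz$ for $z\in(0,1/2]$. At $z=\Lambda/(2y)$ we have $x=1/y$ and $\Phi(z)=y^{3/2}\Delta(y)$. Thus

$$|\Delta(y)|\le Cy^{-3/2}e^{-c\kappa\Lambda/y}\le Cy^{-3/2}\min\{1,\ y/(\kappa\Lambda)\}.\tag{17}$$

*Summation.* Since $H(\lambda)\to0$ as $\lambda\to+\infty$, we have $H(1)=-\sum_{j\ge0}\Delta(2j)$. By (15), the terms with $2j\le\Lambda$ contribute at most $2\Lambda/M\le C(\kappa\Lambda)^{-1/2}$. By (17), the remaining terms contribute at most

$$C\sum_{1\le j\le\kappa\Lambda}\frac{j^{-1/2}}{\kappa\Lambda}+C\sum_{j>\kappa\Lambda}j^{-3/2}\le C(\kappa\Lambda)^{-1/2}.$$

This proves the lemma. ∎

To finish, fix $\gamma\in(0,\infty]$ and allow constants to depend on $\gamma$. Take

$$\kappa=1+\tfrac1{10}\log Q,\qquad\Lambda=\kappa^{1/\gamma},\qquad k=\kappa\Lambda,\qquad h=c\sqrt{k/Q}.$$

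Use the coefficients of Lemma 5, discard those equal to zero, and put $p_j=|a_j|e^{-\kappa}/(4M)$. Then $\bar p\le e^{-\kappa}/4$ and $h\le Cc\sqrt k\,e^{-5\kappa}$. Moreover,

$$\frac{h|a_j|}{p_j}=4hMe^\kappa\le Cc\sqrt k\,\Lambda^2e^{-3\kappa},\qquad h\sum_j\frac{a_j^2}{p_j}\le4hM^2e^\kappa\le Cc\sqrt k\,\Lambda^4e^{-2\kappa}.$$

Both $k$ and $\Lambda$ are fixed powers of $\kappa$. So for small $c$, condition (14) holds, $h\le1$, and $\mathcal E\le Ck^{-1/2}$. Hence $Qh^2\mathcal E^2\le Cc^2\le c_*$.

It remains to check the tails. We have $\lVert\epsilon\rVert\le\Lambda+3\le B\Lambda$ and $\mathbb P(\epsilon\ne0)\le e^{-\kappa}$.

- If $\gamma=\infty$, then $\Lambda=1$ and $F_u\in\mathcal G_\infty$.
- If $\gamma<\infty$, then $\mathbb P(\lVert\epsilon\rVert>Bz)$ vanishes for $z\ge\Lambda$. For $z<\Lambda$ it is at most $e^{-\Lambda^\gamma}\le e^{-z^\gamma}$. So $F_u\in\mathcal G_\gamma$.

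Since $k\asymp(\log eQ)^{1+1/\gamma}$, we have $h\ge c'r(Q)$. Lemma 4 completes the proof of Theorem 3. ∎
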